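# The effect of one non-unit stepsize on the corrected L-BFGS method for quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** With unit stepsizes, the limited-memory BFGS method with conjugacy-corrected difference vectors minimizes a strictly convex quadratic function of $N$ variables in finitely many steps. We ask what happens if a single stepsize $t_j$, $j\ge1$, equals $1-\varepsilon$, and whether more memory repairs the damage. For almost every problem, any number $m<(N-j)/2$ of stored couples and all sufficiently small $\varepsilon\neq0$, convergence is exactly R-linear, with a factor asymptotic to $(\mu|\varepsilon|)^{1/N}$. The exponent does not depend on $m$, and the constant $\mu$ is determined by the first $N$ iterations. The reason is that the contribution of all stored couples but the latest dies out geometrically. For $|\varepsilon|$ below a bound independent of $N$, a rate close to the Chebyshev one is retained as long as the conjugate gradient errors stay above a prescribed geometric sequence.

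**Keywords:** Limited-memory methods, BFGS update, corrected difference vectors, quadratic termination, rate of convergence

## 1 Introduction

We consider the modification of the L-BFGS method [7] due to Vlček and Lukšan [13], applied to

$$f(x)=\tfrac12(x-x^*)^TG(x-x^*),\qquad x\in\mathcal R^N,$$

where $G$ is symmetric with eigenvalues in $[\underline G,\overline G]$, $0<\underline G<\overline G$. The iterations are $x_{k+1}=x_k+s_k$, $s_k=-t_k\bar H_kg_k$, where $g_k=\nabla f(x_k)$ and $t_k>0$. The differences $s_k$ and $y_k=g_{k+1}-g_k$ are replaced by $\bar s_0=s_0$, $\bar y_0=y_0$ and

$$\bar s_k=s_k-\alpha_k\bar s_{k-1},\qquad \bar y_k=y_k-\alpha_k\bar y_{k-1},\qquad \alpha_k=s_k^T\bar y_{k-1}/\bar b_{k-1},\tag{1.1}$$

where $\bar b_k=\bar s_k^T\bar y_k$. We have $\bar H_0=I$. For $k>0$, matrix $\bar H_k$ arises from $\gamma_kI$, $\gamma_k=s_{k-1}^Ty_{k-1}/|y_{k-1}|^2$, by the updates

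$$H\to(1/\bar b_i)\bar s_i\bar s_i^T+\bar V_iH\bar V_i^T,\qquad \bar V_i=I-(1/\bar b_i)\bar s_i\bar y_i^T,\tag{1.2}$$

$i=\max(0,k-m),\dots,k-1$. This is the method of Theorem 3.2 in [13]. As in that theorem, stepsizes are prescribed, no safeguards are used and arithmetic is exact.

In this method, unit stepsizes take over the role of exact line searches, and each of them produces up to $m$ conjugacy relations regardless of the other stepsizes [13]. One might therefore expect that an isolated non-unit stepsize is repaired by the following unit ones, the better the larger $m$ is. To examine this, we fix $j\ge1$ and suppose throughout that

$$t_j=1-\varepsilon,\qquad t_k=1\quad\text{for }k\ne j.\tag{1.3}$$

For $m\ge N-1$ the method still terminates (Section 2). For $N>j+2m$ we show that, for almost every problem and small $\varepsilon\ne0$,

$$\lim_{k\to\infty}|g_k|^{1/k}=\rho,\qquad \rho^N=(1+o(1))\,|\varepsilon|\,|\mu_1\cdots\mu_N|^{1/N}\quad(\varepsilon\to0).\tag{1.4}$$

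Here $\varepsilon\mu_i\neq0$ is, to first order, the factor by which the first $N$ iterations multiply the $i$th eigencomponent of an auxiliary gradient. Thus memory up to about $N/2$ can influence only the constant in (1.4). The range $(N-j)/2\le m\le N-2$ is left open.

The closest earlier results known to us correspond to one stored couple. Crowder and Wolfe [2] gave an example of linear convergence of the conjugate gradient (CG) method with a wrong first direction. Powell [9] proved that for any downhill first direction this method either terminates or converges only linearly. Termination of limited-memory methods with exact line searches is studied in [5], and a different method, which generates the Newton step after finitely many arbitrary stepsizes, is constructed in [1]. These results give no rate for $m\ge2$.

Our auxiliary gradients follow the idea of gradient prediction [3], and they eventually obey the truncated recurrence of flexible CG methods [8]. The tools used for one stored couple are adapted from the theory of discrete Neumann systems [6], [10] and of finite-gap Jacobi matrices [12], and we do not claim them as new. For $m\ge2$ the conservation law behind these tools is perturbed by the older couples. Our main task is to prove that this perturbation dies out, although the iterations repeatedly come close to termination.

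In Section 2 we isolate the contribution of the older couples, and in Section 3 we compare the method with its memoryless counterpart. Relation (1.4) is proved in Section 4. Estimates independent of $N$ are given in Section 5.

## 2 Auxiliary gradients and the role of older couples

In Sections 2 and 3, constants denoted by $C$ or implied by $\asymp$ depend only on $\underline G$, $\overline G$, $m$ and on a window length $L$, unless the eigenvalues are said to be fixed. We set $r_0=g_0$ and

$$r_k=g_k-\theta_k\bar y_{k-1},\qquad \theta_k=\bar s_{k-1}^Tg_k/\bar b_{k-1},\qquad k>0.\tag{2.1}$$

Since $\bar y_{k-1}=G\bar s_{k-1}$, this is the gradient at the minimizer $\hat x_k=x_k-\theta_k\bar s_{k-1}$ of $f$ on the line through $x_k$ with direction $\bar s_{k-1}$.

From $\bar H_k\bar y_{k-1}=\bar s_{k-1}$ we get $s_k=-t_k\bar H_kr_k-t_k\theta_k\bar s_{k-1}$. The first term is orthogonal to $\bar y_{k-1}$, because $\bar s_{k-1}^Tr_k=0$. Hence

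$$\bar s_k=-t_k\bar H_kr_k,\qquad g_{k+1}=r_k+G\bar s_k+(1-t_k)(g_k-r_k).\tag{2.2}$$

The method is therefore defined as long as $r_k\ne0$, while $r_k=0$, $t_k=1$ gives $g_{k+1}=0$. For $r_k\neq0$ we denote

$$q_k=\frac{\bar s_k}{r_k^T\bar s_k},\quad n_k=\frac1{|r_k|^2},\quad p_k=\frac{q_k}{n_k},\quad c_k=\frac1{q_k^TGq_k},\quad e_k=\sqrt{r_k^TG^{-1}r_k}.$$

Then (2.1), (2.2) and the conjugacy of $\bar s_{k-1}$, $\bar s_k$ yield

$$r_{k+1}=r_k-c_kGq_k+(1-t_k)(g_k-r_k).\tag{2.3}$$

With $\mathcal K_k=\mathrm{span}(g_0,\dots,G^{k-1}g_0)$, we have $x_k,\hat x_k\in x_0+\mathcal K_k$ and $r_k,q_k\in\mathcal K_{k+1}$ for every $\varepsilon$.

Update (1.2) replaces $Z=G^{1/2}HG^{1/2}$ by $(I-uu^T)Z(I-uu^T)+uu^T$ with $|u|=1$, and $1/\gamma_k\in[\underline G,\overline G]$. Thus $\bar H_k$ and $\bar H_k^{-1}$ are bounded by $C$, and

$$|q_k|\asymp1/|r_k|,\quad c_kn_k\asymp1,\quad |r_k|\le C|g_k|;\qquad e_{k+1}\le e_k,\quad |g_{k+1}|\le C|r_k|\quad(k\neq j).\tag{2.4}$$

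The first part of the next lemma is essentially Theorem 3.2 of [13].

**Lemma 2.1.** *Let $i\ge j$. Then $q_i^TGq_k=0$ for $i<k\le i+m$ and $q_i^Tr_k=0$ for $i<k\le i+m+1$. Moreover,*

$$p_k=r_k-\sum_{l=k-m}^{k-1}c_l(r_k^TGq_l)\,q_l,\qquad k\ge j+m.\tag{2.5}$$

*If $\varepsilon=0$, then $r_k$ and $-p_k$ are the gradients and directions of the CG method started at $x_0$.*

**Proof.** We have $q_i^Tr_{i+1}=0$. Let $i<k\le i+m$, let $q_i^Tr_k=0$ and let $q_i$ be conjugate to $q_{i+1},\dots,q_{k-1}$. Then $\bar H_k\bar y_i=\bar s_i$ by (1.2). Hence $\bar y_i^T\bar s_k=0$ by (2.2), and $q_i^Tr_{k+1}=0$ by (2.3).

For $k\ge j+m$ the stored vectors $\bar s_l$ are thus mutually conjugate and orthogonal to $r_k$. Consequently $\bar H_kr_k=\gamma_k\bar V_{k-1}\cdots\bar V_{k-m}r_k$, which gives (2.5).

For $\varepsilon=0$ the same argument applies from $i=0$. The last assertion follows by induction, since a CG gradient is conjugate to all earlier directions but the latest [4]. □

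If $m\ge N-1$, the lemma shows that $r_k=0$ for some $k\le j+N$. For smaller $m$, we separate the latest couple in (2.5) from the others. We denote

$$M_k=\max_{k-m\le l<k}|r_k^Tr_l|,\qquad \sigma_k=\max_{k-2m\le l<k}|r_k^Tq_l|.$$

**Lemma 2.2.** *For $k>j+m$ we have*

$$q_k=q_{k-1}+n_kr_k+h_k,\qquad h_k=n_k\sum_{l=k-m}^{k-2}r_k^T(r_{l+1}-r_l)\,q_l,\tag{2.6}$$

*and the relative contribution $\eta_k=|r_k||h_k|$ of the older couples satisfies*

$$\eta_k\le C\max_{k-m\le l<k}\frac{|r_k^Tr_l|}{|r_k||r_l|},\qquad \eta_k\le Cn_kM_k.\tag{2.7}$$

*For $k>j+2m$ we have*

$$|r_k^Tr_i|\le 2m\,\sigma_kM_i,\qquad k-m\le i<k.\tag{2.8}$$

**Proof.** By (2.5), $r_{k-1}$ is a combination of $q_{k-m-1},\dots,q_{k-1}$, so $r_k^Tr_{k-1}=0$ by Lemma 2.1. Substituting $c_lGq_l=r_l-r_{l+1}$ in (2.5), we obtain (2.6). Estimates (2.7) follow from (2.4). Finally, we multiply (2.6), written for index $i$, by $r_k^T$. Since $r_k^Tq_i=r_k^Tq_{i-1}=0$, we get

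$$r_k^Tr_i=\sum_{l=i-m}^{i-2}r_i^T(r_l-r_{l+1})\;r_k^Tq_l,\tag{2.9}$$

which implies (2.8). □

Relation (2.8) explains the plan of the proof. While $\sigma_k=O(\varepsilon)$, the numbers $M_k$ gain a factor $O(\varepsilon)$ every $m$ iterations. If $|r_k|$ gains such a factor only every $N$ iterations, then $\eta_k$ decreases for $N>2m$. Both premises will in turn be derived from the smallness of $\eta_k$.

## 3 Comparison with the memoryless method

We call a pair $(r,p)$ *admissible* if $r^Tp=|r|^2$ and $r^TGp=p^TGp$. This implies $|r|\le|p|\le C|r|$. For such pairs we define

$$\Psi(r,p)=(V^Tr,\;VV^Tr),\qquad V=I-pp^TG/p^TGp,\qquad \Psi(0,0)=(0,0).$$

The image is again admissible, and we call the iterates of $\Psi$ a *memoryless sequence*. Its consecutive vectors $r$ are orthogonal. Therefore, with the notation of Section 2 and until $r$ vanishes, it satisfies

$$r_{k+1}=r_k-c_kGq_k,\qquad q_{k+1}=q_k+n_{k+1}r_{k+1}.\tag{3.1}$$

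The starting pair $(r,r)$ gives the CG method.

**Lemma 3.1.** *Let $j+m\le l\le k\le l+L$ and let $(r,p)$ be admissible. Then the vectors generated by method (1.1)–(1.3) satisfy*

$$|(r_k,p_k)-\Psi^{k-l}(r,p)|\le C\Big(|(r_l,p_l)-(r,p)|+|r_l|\max_{l<i\le k}\eta_i\Big).$$

*For the first component, the term $i=k$ can be omitted and $r_k\ne0$ is not needed.*

**Proof.** For two nonzero admissible pairs we have $\|V\|,\|V'\|\le C$ and $\|V-V'\|\le C|p-p'|/|p|$. Since $|r|\le|p|$, the mapping $\Psi$ is Lipschitz continuous on the set of admissible pairs. The pairs $(r_i,p_i)$, $i\ge j+m$, are admissible by Lemma 2.1. For $i>l$ we have $(r_i,p_i)=\Psi(r_{i-1},p_{i-1})+(0,h_i/n_i)$, where $|h_i|/n_i=\eta_i|r_i|\le C\eta_i|r_l|$. It suffices to sum the errors. □

For vectors $r,q$ and complex $z$ we put $R=(G-zI)^{-1}$ and

$$A=r^TRr,\qquad B=q^TGRq,\qquad W=1+2z\,r^TRq,$$

$$\Lambda(r,q)=\begin{pmatrix}W&-2zA\\2B&-W\end{pmatrix},\qquad \Delta(r,q)=-\det\Lambda(r,q)=W^2-4zAB.$$

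If $r^Tq\in\{0,1\}$, then $\Delta$ equals one at $z=0$ and at $z=\infty$.

**Lemma 3.2.** *If $r^Tq=0$ and $n=1/|r|^2$, then $\Lambda(r,q+nr)=T\Lambda(r,q)T^{-1}$ with $T=\begin{pmatrix}1&0\\n&1\end{pmatrix}$. If $r^Tq=1$ and $c=1/q^TGq$, then $\Lambda(r-cGq,q)=T\Lambda(r,q)T^{-1}$ with $T=\begin{pmatrix}1&-zc\\0&1\end{pmatrix}$.*

**Proof.** We use $GR=I+zR$. In the first case, $(A,B,W)$ changes to $(A,\;B+nW+n^2zA,\;W+2nzA)$. In the second case, it changes to $(A-cW+c^2zB,\;B,\;W-2czB)$. Multiplication of the matrices gives the same expressions. □

Thus $\Delta$ is constant along a memoryless sequence. It is identically one if the sequence terminates, since $\Delta(0,q)=1$.

For method (1.1)–(1.3) and $k>j$ we write $\Delta_k=\Delta(r_k,q_k)=\Delta(r_{k+1},q_k)$. For functions of $z$, let $\|\cdot\|$ be the maximum modulus on the circle $|z|=2\overline G$. Since $\Delta_{k-1}=\Delta(r_k,q_k-h_k)$ by (2.6), estimates (2.4) give

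$$\|\Delta_k-\Delta_{k-1}\|\le C\eta_k,\qquad k>j+m.\tag{3.2}$$

Consider a memoryless sequence indexed from zero, and let $B_k$, $W_k$ belong to $(r_k,q_k)$. Using the root with $\sqrt\Delta=1$ at infinity, we define two solutions of the scalar analogue of (3.1):

$$\phi_{k+1}=\phi_k-zc_k\chi_k,\quad \chi_{k+1}=\chi_k+n_{k+1}\phi_{k+1},\qquad \phi_0^\pm=\tfrac12(W_0\pm\sqrt\Delta),\quad\chi_0^\pm=B_0.\tag{3.3}$$

The vector $(\phi_k^\pm,\chi_k^\pm)^T$ is an eigenvector of $\Lambda(r_k,q_k)$ for the eigenvalue $\pm\sqrt\Delta$. This is immediate for $k=0$ and follows for $k>0$ from Lemma 3.2. Hence $2B_k\phi_k^\pm=(W_k\pm\sqrt\Delta)\chi_k^\pm$. The determinant $\phi_k^+\chi_k^--\phi_k^-\chi_k^+$ keeps its initial value $B_0\sqrt\Delta$, so that

$$\chi_k^+\chi_k^-=B_0B_k.\tag{3.4}$$

For $z\to\infty$ we have $zB_k\to-1/c_k$, and $\phi_1^+\to1$ because $r_1^Tq_0=0$. By (3.3) and (3.4),

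$$z^{1-k}\chi_k^+\quad\text{and}\quad z^{1+k}\chi_k^-\quad\text{have finite nonzero limits at infinity.}\tag{3.5}$$

**Lemma 3.3.** *For method (1.1)–(1.3) and $j+m\le l<k\le l+L$ we have*

$$|r_k^Tq_l|\le C\Big(\|\Delta_l-1\|+\max_{l<i<k}\eta_i\Big).$$

**Proof.** By Lemma 3.1, it suffices to prove $|r_k^Tq_0|\le C\|\Delta-1\|$, $1\le k\le L$, for a memoryless sequence with $r_k\ne0$. The left side is bounded, so we can suppose that $\|\Delta-1\|\le1/2$. Then $\sqrt\Delta$ is holomorphic for $|z|\ge2\overline G$ by the maximum principle.

By (3.1) and (3.3), there are polynomials $P,Q$ such that

$$r_k=P(G)r_1+Q(G)Gq_0,\qquad \phi_k=P\phi_1+zQ\chi_0.$$

In the variables $\phi_i$, $\chi_i/n_i$, recurrence (3.3) has bounded coefficients $c_in_i$, $n_i/n_{i+1}$, whence $\|P\|\le C$. For the solution with the minus sign we obtain

$$\phi_k^-/z=P\,r_1^TRq_0+Q\,q_0^TGRq_0+P\,(1-\sqrt\Delta)/(2z).$$

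The left side is $O(z^{-2})$ by (3.5), since $n_k\phi_k^-=\chi_k^--\chi_{k-1}^-$. Integration over $|z|=2\overline G$ therefore gives

$$r_k^Tq_0=\frac1{2\pi \mathrm i}\oint P(z)\,\frac{1-\sqrt\Delta}{2z}\,dz,$$

and the estimate follows. □

In the rest of this section and in Section 4, we fix $G=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ with distinct $\lambda_i$, and $v^{(i)}$ denotes the $i$th component of $v$. The double poles of $\Delta=1+4z\,[r^TRq+z(r^TRq)^2-AB]$ then cancel, and

$$\Delta=1+4z\sum_{i=1}^N\frac{F_i}{\lambda_i-z},\qquad F_i=r^{(i)}q^{(i)}+O(|r|^2|q|^2).\tag{3.6}$$

If the CG method is started from a gradient $r_0$ without zero components, it takes exactly $N$ steps, and $q_{N-1}=\sum_{l<N}n_lr_l$. Hence $q_{N-1}^Tr_l=1$ for $l<N$, i.e. $q_{N-1}^TP(G)r_0=P(0)$ for all polynomials $P$ of degree less than $N$. Lagrange interpolation gives

$$q_{N-1}^{(i)}\,r_0^{(i)}=w_i,\qquad w_i=\prod_{l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i}.\tag{3.7}$$

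**Lemma 3.4.** *Let nonzero numbers $\mu_1,\dots,\mu_N$ and $C_0>0$ be fixed, and let $\varepsilon\ne0$ be sufficiently small. Then every memoryless sequence with $|F_i-\varepsilon\mu_iw_i|\le C_0\varepsilon^2$, $1\le i\le N$, satisfies*

$$|\varepsilon|^N\rho^k\le|r_k|/|r_0|\le|\varepsilon|^{-N}\rho^k,\qquad k\ge0,\tag{3.8}$$

*where $\rho=\rho(\Delta)$ is a continuous function of $F_1,\dots,F_N$. Uniformly for such sequences, $\rho^N=(1+o(1))|\varepsilon||\mu_1\cdots\mu_N|^{1/N}$ as $\varepsilon\to0$.*

**Proof.** (i) Since $\Delta\not\equiv1$, the sequence does not terminate. By (3.6), $\Delta=\prod_i(z-\lambda_i')/(z-\lambda_i)$ with real $\lambda_i'=\lambda_i+4\lambda_iF_i(1+O(\varepsilon))$. Let $E_i$ be the segment joining $\lambda_i$ and $\lambda_i'$. Let $D$ be the complement of these segments in the extended plane and $\Gamma(z,\zeta)$ its Green function, see [11]. We set $\rho=\exp(-\Gamma(0,\infty))$, which depends continuously on the endpoints.

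The root $\sqrt\Delta$ is holomorphic in $D$ and equals one at zero. Consider $\Theta=\chi_k^-/\chi_k^+$. On each side of $E_i$ the root is imaginary, so that $\chi_k^\pm$ are complex conjugate and $|\Theta|=1$, except possibly at finitely many points. At these points $\Theta$ is meromorphic in a local parameter, so $|\Theta|$ tends to one there as well.

By (3.5), $\Theta$ has a zero of order $2k$ at infinity. By (3.4), its other zeros and poles $\zeta\in D$ are zeros of $B_0B_k$. They lie in $[\underline G,\overline G]$ and their total multiplicity is at most $2N-2$. Since $\phi_0^-(0)=0$, we have $\chi_k^-(0)=|q_0|^2$, and then $\chi_k^+(0)=|q_k|^2$ by (3.4). The maximum principle yields

$$2\log(|q_0|/|q_k|)=\log\Theta(0)=-2k\,\Gamma(0,\infty)+\sum_\zeta\pm\Gamma(0,\zeta).$$

Let $\ell=\log(1/|\varepsilon|)$. Comparison with the Green function for $E_1$ alone gives $0<\Gamma(0,\zeta)\le\ell+O(1)$. Since $|q_k|\asymp1/|r_k|$, we obtain (3.8).

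(ii) Let $\Gamma_i$ be the Green function for $E_i$ alone with pole at infinity. Away from $\lambda_i$, it equals $\log(|z-\lambda_i|/|\lambda_iF_i|)+o(1)$. Let $\omega_i$ be the harmonic measure of $E_i$ in $D$ at zero.

The bounded harmonic function $\Gamma_i-\Gamma_l$ equals $\ell+O(1)$ on $E_l$ and $-\ell+O(1)$ on $E_i$. It is $O(1)$ on the other segments and at zero. Thus $\omega_i-\omega_l=O(1/\ell)$, and $\omega_i\to1/N$.

The bounded harmonic function $\sum_i\Gamma_i-N\Gamma(\cdot,\infty)$ equals $\sum_{i\ne l}\log(|\lambda_l-\lambda_i|/|\lambda_iF_i|)+o(1)$ on $E_l$. These $N$ values differ by $O(1)$, so its value at zero is their mean up to $o(1)$. Therefore

$$N\Gamma(0,\infty)=\sum_i\log\lambda_i-\frac1N\sum_i\log\Big(\lambda_i|F_i|\prod_{l\ne i}|\lambda_l-\lambda_i|\Big)+o(1)=-\frac1N\sum_i\log\Big|\frac{F_i}{w_i}\Big|+o(1),$$

which is the asserted formula for $\rho$. □

## 4 Rate of convergence

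We return to method (1.1)–(1.3). It is invariant under orthogonal transformations, so a diagonal $G$ is no restriction. Constants in this section can depend on the problem.

**Assumption 4.1.** *We have $N>j+2m$, the eigenvalues $\lambda_i$ are distinct and all components $g_0^{(i)}$ are nonzero.*

For $\varepsilon=0$ we then have $r_0,\dots,r_{N-1}\ne0$ and $r_N=0$. The vectors $r_0,\dots,r_N$ and $q_0,\dots,q_{N-1}$ are rational functions of $\varepsilon$, regular at zero. We define numbers $\mu_i$ by

$$r_N^{(i)}=\varepsilon\mu_i\,g_0^{(i)}+O(\varepsilon^2).\tag{4.1}$$

**Lemma 4.1.** *All $\mu_i$ are nonzero for all data $(\lambda_1,\dots,\lambda_N,g_0)$ that satisfy Assumption 4.1 and lie outside a proper algebraic subset of $\mathcal R^{2N}$.*

**Proof.** The $\mu_i$ are rational functions of the data, and a permutation of coordinates permutes them. If one of them vanished identically, all would. Hence it suffices to find one problem with $\dot r_N\ne0$, where the dot denotes the derivative at $\varepsilon=0$.

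Let $u_0,\dots,u_{N-1}$ be orthonormal, $u_N=0$, $g_0=u_0$ and

$$G=\sum_{k<N}(u_k-u_{k+1})(u_k-u_{k+1})^T/\tau_k,\qquad \tau_k>0.$$

This matrix is irreducible tridiagonal, so Assumption 4.1 holds after diagonalization. For $\varepsilon=0$ we have $r_k=u_k$, $q_k=u_0+\dots+u_k$ and $c_k=\tau_k$. The restriction of $G$ to $\mathcal K_k$ does not depend on $\tau_k,\tau_{k+1},\dots$. Therefore neither do $r_k$, $\bar s_k$ and $q_k$, for any $\varepsilon$.

Let $\xi_k=q_{j-1}^T\dot r_k$. From (2.2) and (2.3) we get

$$\xi_{j+1}=1+r_{j-1}^T\bar s_{j-1}/\tau_{j-1},\qquad \xi_{k+1}=\xi_k-\tau_k\,q_{j-1}^TG\dot q_k,\quad j<k<N.$$

Choosing the $\tau_k$ successively and avoiding at most one value each time, we obtain $\xi_N\ne0$. □

The first theorem shows that the factors in (4.1) are repeated in any fixed number of further cycles of $N$ iterations.

**Theorem 4.1.** *Let Assumption 4.1 hold and let all $\mu_i$ be nonzero. For fixed $\nu\ge1$ and fixed $k\ge N$ we have, as $\varepsilon\to0$,*

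$$r_{\nu N}^{(i)}=(\varepsilon\mu_i)^\nu g_0^{(i)}+O(\varepsilon^{\nu+1}),\qquad |r_k|\asymp|\varepsilon|^{\lfloor k/N\rfloor},\tag{4.2}$$

$$M_k=O\big(\varepsilon^{3+\lfloor(k-N)/m\rfloor}\big),\qquad \eta_k=O(\varepsilon^2).\tag{4.3}$$

**Proof.** (i) First let $N-m\le k<N$ and $k-m\le i<k$, so that $i>j$. The vector $v=n_ir_i-q_i+q_{i-1}$ lies in $\mathcal K_k$ and vanishes for $\varepsilon=0$. For $\varepsilon=0$, also $r_k$ is orthogonal to $\mathcal K_k$. By Lemma 2.1 we get $n_ir_k^Tr_i=r_k^Tv=O(\varepsilon^2)$. Thus the estimate of $M_k$ in (4.3) holds for $N-m\le k<N$.

We continue by induction. Let $k\ge N$ and let the assertions hold for smaller indices. Relations (3.6), (3.7) and (4.1), applied to $\Delta_{N-1}=\Delta(r_N,q_{N-1})$, together with (3.2) give

$$F_i(\Delta_l)=\varepsilon\mu_iw_i+O(\varepsilon^2),\qquad N-1\le l<k.\tag{4.4}$$

(ii) For $k=N$, (4.2) follows from (4.1). Otherwise let $\nu N<k\le(\nu+1)N$, $\nu\ge1$, and let $r$ have the components $(\varepsilon\mu_i)^\nu g_0^{(i)}$. By (2.6),

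$$p_{\nu N}-r_{\nu N}=|r_{\nu N}|^2(q_{\nu N-1}+h_{\nu N})=O(\varepsilon^{\nu+1}).$$

Lemma 3.1 shows that $r_{k-1}$, $p_{k-1}$ and $r_k$ differ by $O(\varepsilon^{\nu+1})$ from the corresponding vectors of the CG method started from $r$. Since $r/\varepsilon^\nu$ is a fixed vector without zero components, we get $|r_k|\asymp|\varepsilon|^\nu$ for $k<(\nu+1)N$.

For $k=(\nu+1)N$ we get $r_k=O(\varepsilon^{\nu+1})$, and $q_{k-1}^{(i)}=(w_i+O(\varepsilon))/r^{(i)}$ by (3.7). Applying (3.6) to $\Delta_{k-1}=\Delta(r_k,q_{k-1})$ and using (4.4), we obtain

$$w_i\,r_k^{(i)}/r^{(i)}=\varepsilon\mu_iw_i+O(\varepsilon^2).$$

This proves (4.2).

(iii) For $l<N$ we have $|r_k^Tq_l|\le C|r_N|/|r_l|=O(\varepsilon)$. For $N\le l<k$ the same estimate follows from Lemma 3.3 and (4.4). Thus $\sigma_k=O(\varepsilon)$, and (2.8) gives $r_k^Tr_i=O(\varepsilon M_i)$ for $k-m\le i<k$. This yields the estimate of $M_k$.

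Now let $\nu=\lfloor k/N\rfloor$. Since $N>2m$, there are two possibilities:

- if $i\ge\nu N$, then $M_i=O(\varepsilon^{2\nu+1})$ and $|r_k||r_i|\asymp|\varepsilon|^{2\nu}$;
- if $i<\nu N$, then $M_i=O(\varepsilon^{2\nu})$ and $|r_k||r_i|\asymp|\varepsilon|^{2\nu-1}$.

In both cases (2.7) gives $\eta_k=O(\varepsilon^2)$. □

These estimates are not uniform in $\nu$. Indeed, (4.2) might suggest that the largest $|\mu_i|$ determines the final rate. The next theorem shows that it is their geometric mean.

**Theorem 4.2.** *Let Assumption 4.1 hold and let all $\mu_i$ be nonzero. For every sufficiently small $\varepsilon\ne0$ the method does not terminate and the limit $\rho=\lim_{k\to\infty}|g_k|^{1/k}$ exists. As $\varepsilon\to0$,*

$$\rho^N=(1+o(1))\,|\varepsilon|\,|\mu_1\cdots\mu_N|^{1/N},\qquad \limsup_{k\to\infty}\eta_k^{1/k}=O\big(|\varepsilon|^{1/m-2/N}\big).$$

**Proof.** (i) Since $N>2m$, we can choose $a,b$ with $2/N<2b<a<1/m$. We take an integer $L\ge2m$ with $bL>L/N+N$. Then we take $K\ge N$ such that

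$$(k-N)/m\ge ak,\qquad (a-2b)k\ge bL+3\qquad\text{for }k\ge K.$$

We claim that for small $\varepsilon\neq0$

$$M_k\le|\varepsilon|^{ak},\qquad |r_k|\ge|\varepsilon|^{bk},\qquad k\ge K.\tag{4.5}$$

For $K\le k\le K+L$ this follows from Theorem 4.1.

(ii) Let $k>K+L$ and let (4.5) hold for smaller indices. No constant in this step depends on $k$ or $\varepsilon$. By (2.7), $\eta_l\le C|\varepsilon|^{(a-2b)l}$ for $K\le l<k$, whence

$$\sum_{l=K}^{k-1}\eta_l\le|\varepsilon|^{bL+2}.$$

By (3.2), relation (4.4) therefore holds for $K\le l<k$ with a fixed constant. Lemma 3.3 gives $\sigma_k\le C|\varepsilon|$. From (2.8) and $am<1$ we obtain

$$M_k\le C|\varepsilon|\max_{k-m\le i<k}M_i\le C|\varepsilon|^{1+a(k-m)}\le|\varepsilon|^{ak}.\tag{4.6}$$

Further, Lemma 3.4 applies to the memoryless sequence started from $(r_{k-L},p_{k-L})$. Together with Lemma 3.1 and the choice of $L$, it yields

$$|r_k|/|r_{k-L}|\ge C^{-1}|\varepsilon|^{L/N+N}-C|\varepsilon|^{bL+2}\ge|\varepsilon|^{bL}.$$

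This proves (4.5).

(iii) Let $\varepsilon$ be fixed. Since $\sum\eta_k<\infty$, the functions $\Delta_k$ converge to a function $\Delta_\infty$ satisfying (4.4). Put $\rho=\rho(\Delta_\infty)$. For any fixed integer $L'\ge1$, Lemmas 3.1 and 3.4 and $\eta_k\to0$ show that all limit points of $|r_{k+L'}|/|r_k|$ lie in $[\,|\varepsilon|^N\rho^{L'},\;|\varepsilon|^{-N}\rho^{L'}]$. Hence all limit points of $|r_k|^{1/k}$ lie in $[\,|\varepsilon|^{N/L'}\rho,\;|\varepsilon|^{-N/L'}\rho]$.

Letting $L'\to\infty$, we get $|r_k|^{1/k}\to\rho$, and $|g_k|^{1/k}\to\rho$ by (2.4). The formula for $\rho$ is contained in Lemma 3.4. Finally, the first inequality in (4.6) gives $\limsup M_k^{1/k}\le(C|\varepsilon|)^{1/m}$, and (2.7) gives the estimate of $\eta_k$. □

For these problems, each $r_k$ is a rational function of $t_j$ that does not vanish identically. Termination is therefore lost for all but countably many stepsizes $t_j>0$, not only for those close to one.

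The condition $N>2m$ has a counterpart in an exact identity for $N=4$, $m=2$. For $k>j+4$, both $\hat x_k-x^*,\ q_{k-1}$ and $\hat x_{k-1}-x^*,\ q_{k-4}$ are $G$-orthogonal bases of the plane conjugate to $q_{k-2}$, $q_{k-3}$. Comparing angles, we get $|r_k^Tq_{k-4}|=(e_k/e_{k-1})\sqrt{c_{k-1}/c_{k-4}}$. By (2.9), the quantity

$$\frac{|r_k^Tr_{k-2}|\,|r_{k-1}^Tr_{k-3}|}{e_k\sqrt{c_{k-1}c_{k-2}c_{k-3}}}\asymp\eta_k\eta_{k-1}$$

does not depend on $k$. Unless it is zero, the contribution of the older couple never dies out.

## 5 Estimates independent of dimension

The admissible size of $\varepsilon$ in Theorem 4.2 depends on the problem. The same mechanism gives a uniform result if the lower bound for $|r_k|$ is supplied by the CG method. We denote by $e_k^0$ the value of $e_k$ for $\varepsilon=0$, and put $\kappa=\overline G/\underline G$, $\rho_\kappa=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Assumption 4.1 is not used here.

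**Theorem 5.1.** *Let $0<\omega<1$ and $\rho_\kappa<\varrho<1$. There are $\varepsilon_0>0$ and $C$, depending only on $\underline G,\overline G,m,j,\omega,\varrho$, with the following property. For any $N$ and $K$, if $|\varepsilon|\le\varepsilon_0$ and $e_k^0\ge\omega^ke_0>0$ for $k\le K$, then*

$$|g_k|\le C\varrho^k|g_0|\quad(k\le K),\qquad \eta_k\le C|\varepsilon|^{1/2}2^{-k}\quad(j+m<k\le K).$$

**Proof.** (i) By homogeneity we can take $e_0=1$. Since $\hat x_k\in x_0+\mathcal K_k$, the optimality of the CG method gives $e_k\ge\omega^k$ for $k\le K$ and every $\varepsilon$.

For $|\varepsilon|\le1/2$ and $k\le\min(K,j+3m)$, all vectors in the method are thus bounded, and all denominators are bounded away from zero. The derivatives with respect to $\varepsilon$ are therefore bounded. For $\varepsilon=0$ we have $M_k=0$ and $\Delta_k=1$. Hence $M_k+\|\Delta_k-1\|\le C|\varepsilon|$ for $j+m\le k\le\min(K,j+3m)$.

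With $\delta=|\varepsilon|^{1/2}$, we claim that $M_k\le\delta(\omega^2/2)^k$ for $j+m<k\le K$. For $k\le j+3m$ and small $\varepsilon_0$ this has just been shown. If it holds below some $k>j+3m$, then (2.7) and (3.2) give

$$n_lM_l+\eta_l\le C\delta2^{-l},\qquad\|\Delta_l-1\|\le C\delta,\qquad j+m<l<k.\tag{5.1}$$

Lemma 3.3 yields $\sigma_k\le C\delta$, and (2.8) gives $M_k\le C\delta^2(\omega^2/2)^{k-m}$. For small $\varepsilon_0$ this proves the claim, and with it (5.1) for all $l\le K$.

(ii) Choose $L$ with $2\rho_\kappa^L<\varrho^L$. Let $P(z)=1-zQ(z)$ be the scaled Chebyshev polynomial of degree $L$, for which $|P|\le2\rho_\kappa^L$ on $[\underline G,\overline G]$. Let $j+m+mL<k\le K-L$.

By (2.6) and (5.1), $n_lr_l$ is a combination of $q_{l-m},\dots,q_l$ with bounded coefficients. By (2.4), $Gq_l=(r_l-r_{l+1})/c_l$ is such a combination of $q_{l-m},\dots,q_{l+1}$. Consequently

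$$v=G^{-1}\big(r_{k+L}-P(G)r_k\big)=Q(G)r_k-\sum_{l=k}^{k+L-1}c_lq_l$$

is a combination of $q_{k-mL},\dots,q_{k+L-1}$ with coefficients bounded by $Ce_k^2$. Lemma 3.3 with window length $(m+1)L$ gives $|r_{k+L}^Tv|\le C\delta e_k^2$. Thus

$$e_{k+L}^2=r_{k+L}^TG^{-1}P(G)r_k+r_{k+L}^Tv\le2\rho_\kappa^L\,e_{k+L}e_k+C\delta e_k^2.$$

It follows that $e_{k+L}\le(2\rho_\kappa^L+\sqrt{C\delta})\,e_k\le\varrho^Le_k$ for small $\varepsilon_0$. The bounded number of initial and intermediate iterations affects only the constant, and (2.4) completes the proof. □
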